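# Convex Combinations of Nash Equilibria and PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publicly calibrated learning drives the joint frequency of play into the convex hull of the Nash equilibria. We ask whether a point of this hull is as hard to compute as an equilibrium. In an $m\times m$ game every such point is a mixture of at most $m^2$ equilibria. We show that computing a mixture of at most $m^{2-\delta}$ equilibria is PPAD-hard, even if its components are not requested. Without the sparsity requirement, the problem is equivalent to averaging the solutions of a PPAD problem. We construct an oracle relative to which such averages can be computed exactly in polynomial time, while PPAD remains hard. A second oracle shows that averages in a fixed dimension, such as equilibrium payoffs, can be easier still.

## 1 Introduction

When a learning process converges, what has it computed? The public learning process of Kakade and Foster [2004] comes with three guarantees, each up to a rounding error. Most forecasts are near the set $NE$ of Nash equilibria. The joint frequency of play approaches the convex hull $\mathrm{Convex}(NE)$. Consequently, the average payoffs approach the convex hull of the equilibrium payoffs.

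The cost of the first guarantee is understood. Finding an equilibrium is PPAD-complete (Daskalakis et al. [2009], Chen et al. [2009]), and Hazan and Kakade [2012] deduce that fast weak calibration is hard, by extracting an equilibrium from a random forecast. The second guarantee concerns a single table, which gives a probability to each joint action. Equilibria have been added together to form this table, and it is not clear that any of them can be recovered from it.

Two earlier results come closest to this question. Mehta [2014] shows that games with a convex set of equilibria are at least as hard as simple stochastic games. Anagnostides et al. [2026] obtain PPAD-hardness for the convex hull of the Nash equilibria in a model where, as they prove, even correlated equilibria are hard to output. That route is closed for games in normal form, where a correlated equilibrium is found by linear programming. To our knowledge, the complexity of $\mathrm{Convex}(NE)$ in normal form has not been determined.

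Our results are of two kinds.

**Mixtures Need Not Reveal a Solution.** We show that finding a point of $\mathrm{Convex}(NE)$ in a two player game is equivalent to the following problem, which we call Hull. Each solution of a PPAD instance carries a vector label, and a convex combination of these labels is wanted. Our main result is an oracle relative to which Hull can be solved exactly in polynomial time, in every dimension, while PPAD is hard even for randomized algorithms. Thus no relativizing argument can show that Hull is PPAD-hard. This includes adaptive reductions, and reductions which build the supposed solver into the instances that they create.

A second oracle separates Hull from its restriction to a fixed dimension, which covers the payoff problem. In this sense the three guarantees above have three different complexities.

The question resembles that of Fenner et al. [2003], who ask whether one bit of a solution to a total search problem is as hard to find as the whole solution. Here, however, the answer is exact and may be much longer than a solution, so counting bits cannot explain a gap.

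The explanation is geometric. Suppose that many solutions are scattered at random, and every string is labeled with a number. The median label of a few random *non-solutions* will almost certainly lie between the labels of two solutions. In higher dimension a centerpoint can replace the median.[^1] The work lies in making this idea succeed for every instance that can be built from the given one. The solutions of such an instance may depend on several of the original solutions, or on none.

**Sparse Mixtures Do Reveal One.** By Carathéodory's theorem, each point of $\mathrm{Convex}(NE)$ in an $m\times m$ game is a mixture of at most $m^2$ equilibria. We prove, with no oracle, that finding a table which is a mixture of at most $m^{2-\delta}$ equilibria is PPAD-hard. PPAD-hardness therefore extends from one equilibrium almost to the Carathéodory bound, and at that bound it meets the obstacle above.

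Our separations are relativized, as is customary for total search problems (Beame et al. [1998]). An unconditional proof that Hull is not PPAD-hard would imply that PPAD has no polynomial time algorithm. Nor do we suggest that Hull is easy. It finds the solution of any instance which has only one, and such instances are hard under cryptographic assumptions (Bitansky et al. [2015]).

[^1]: Centerpoints are used in a similar spirit in differential privacy, to name a point in the hull of a data set while hiding its members. See Beimel et al. [2019].

## 2 Convex Combinations of Solutions

We use End-of-Line, the defining problem of PPAD (Papadimitriou [1994]), in its matching form. An instance consists of Boolean circuits $S,P$ from $\{0,\dots,n\}$ to itself, where $n=2^\ell-1$. There are $n+1$ *pigeons* $0,\dots,n$ and $n$ *holes* $1,\dots,n$, which together are the *vertices*. Pigeon $a$ is matched to hole $b$ if $S(a)=b$ and $P(b)=a$. An *end* is an unmatched vertex, and the task is to find one. An end exists whatever the circuits compute.

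### 2.1 The Hull Problem

An instance of **Hull** adds a circuit $G$ which assigns a *label* $G(u)\in\mathbb Q^D$ to each vertex, given by binary numerators and positive denominators. The task is to output a rational point of
$$\mathrm{Convex}\{G(u): u\text{ is an end}\}.$$
Only the point is requested, and its weights are not. The dimension $D$ is part of the instance. The *size* $s\ge2$ of an instance is the length of its description, which bounds $D$ and the numbers of gates, wires and output bits.

Relative to an oracle, both the algorithm and the circuits $S,P,G$ may query the oracle. We call a problem *hard* if it has instances $I_\ell$, computable in time polynomial in $\ell$, such that every randomized algorithm running in time $2^{\sqrt\ell}$ solves $I_\ell$ with probability at most $1/10$ for infinitely many $\ell$.

**Theorem 1.** *(Separation) There is an oracle relative to which Hull has a deterministic polynomial time algorithm and End-of-Line is hard.*

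### 2.2 Fixed Dimension

Write $\mathrm{Hull}_D$ for the restriction of Hull to dimension $D$.

**Theorem 2.** *(Dimension) For every $D$ there is an oracle relative to which $\mathrm{Hull}_D$ has a deterministic polynomial time algorithm and $\mathrm{Hull}_{3(D+2)^2}$ is hard.*

One construction proves both theorems. We give it in Section 4, after explaining what they say about games.

## 3 Convex Combinations of Nash Equilibria

Consider a two player game with $m$ actions for each player and rational payoffs. We identify an equilibrium $(x,y)$ with the table $(x_iy_j)_{i,j}$. The problem **ConvexNash** asks for a rational table in $\mathrm{Convex}(NE)$. The problem **ConvexPayoff** asks for a rational point in the convex hull of the equilibrium payoff pairs.

### 3.1 The Complexity of the Table

**Theorem 3.** *(Equivalence) ConvexNash and Hull reduce to each other in polynomial time. ConvexPayoff reduces to $\mathrm{Hull}_2$.*

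Together with Theorems 1 and 2, this gives the following.

**Corollary 1.** *ConvexNash is PPAD-hard if and only if End-of-Line reduces to Hull. If ConvexNash reduces to ConvexPayoff, then Hull reduces to $\mathrm{Hull}_2$. Each of these two reductions between circuit problems fails relative to some oracle, even if randomized Turing reductions are allowed.*

A slight restriction on the mixture changes the picture.

**Theorem 4.** *(Sparse Mixtures) For every $0<\delta<1$, it is PPAD-hard to compute a table within $l_1$ distance $m^{-5}$ of some convex combination of at most $m^{2-\delta}$ Nash equilibria.*

### 3.2 The Proofs

A *program* is a system of equations $z_i=\max(0,L_i(z))$, for $1\le i<m$, where the $L_i$ are rational affine functions of the following form. For $i>2$, $L_i$ depends only on $z_1,\dots,z_{i-1}$. For $i\le 2$, $L_i(z)=N-z_{o(i)}$, for a constant $N$ and an index $o(i)>2$.

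The first lemma follows the approach of Mehta [2014] and uses an imitation game (McLennan and Tourky [2010]). We include the proof because we need information about both players.

**Lemma 1.** *From a program one can construct, in polynomial time, a game with actions $0,\dots,m-1$ in which every equilibrium $(x,y)$ satisfies the following.*

1. *$y_0>0$, and $z_i=y_i/y_0$ solves the program.*
2. *If $z_i>0$ then $x_i\ge1/m$. If $i\ge1$ and $x_i>0$ then $L_i(z)\ge0$.*

*Proof.* Write $L_i(z)=c_i+\sum_{j\ge1}c_{ij}z_j$. Against $y$, let row $0$ earn $0$, and let row $i\ge1$ earn $c_iy_0+\sum_j c_{ij}y_j-y_i$. The column player earns $1$ for copying the row, and $0$ otherwise.

Let $v\ge0$ be the best payoff of a row. If $y_i>0$, then $x_i$ is a largest coordinate of $x$. So $x_i\ge1/m$, and row $i$ earns $v$. It follows that for every $i\ge1$,
$$y_i=\max\Big(0,\;c_iy_0+\sum_jc_{ij}y_j-v\Big).$$
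If $y_0=0$, this gives $y_1=y_2=0$ and then $y=0$ by induction, which is impossible. Hence $y_0>0$ and $v=0$, and $z$ solves the program. Finally, if $x_i>0$ then row $i$ earns $0$, so $L_i(z)=z_i\ge0$. □

Since $\max(\alpha,\beta)=\beta+\max(0,\alpha-\beta)$, we can append to a program any computation using affine operations, $\max$ and $\min$. Each operation costs at most one variable, and each nonnegative result can be stored in a variable. Boolean circuits are simulated with $\min$, $\max$ and $1-(\cdot)$. The simulation preserves $[0,1]$ and is exact on Boolean inputs.

We use the following result (Chen and Deng [2009], together with Lemma 12 of Mehta [2014]). From an End-of-Line instance one can construct in polynomial time a map $F:[0,N]^2\to[0,N]^2$, with $N=2^\kappa-1$, given by affine operations and $\max$. Every fixed point of $F$ lies in a "trichromatic" unit square of the integer grid. Such squares can be recognized, and converted to ends, in polynomial time. By checking nearby squares, a polynomial size circuit thus maps any integer point within $l_\infty$ distance $1$ of a fixed point to an end.

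**Lemma 2.** *From an End-of-Line instance one can construct, in polynomial time, a program with designated variables $a_j\in[0,1]$ and $e_j\in[0,1]^{\ell+1}$, for $j=0,1,2$, with the following property. In every solution some $a_j$ equals $1$, and whenever $a_j>0$, $e_j$ is the binary name of an end.*

*Proof.* Let $z_{o(i)}=\max(0,N-F_i(z_1,z_2))$. In any solution $p=(z_1,z_2)$ lies in $[0,N]^2$, and hence $p=F(p)$.

Let $\mathrm{clip}$ denote truncation to $[0,1]$. For each $j$ and each coordinate $\alpha$ of $p+(j/3,j/3)$, perform for $i=\kappa-1,\dots,0$ the steps
$$\beta_i=\mathrm{clip}\big(\tfrac12+6(\alpha-2^i)\big),\qquad \alpha\leftarrow\alpha-2^i\beta_i .$$
Let $g_j$ be the least value of $|\alpha-2^i|$ used in computing these $\beta_i$, over both coordinates. Set $a_j=\mathrm{clip}(12g_j-1)$.

If $a_j>0$, then $g_j>1/12$, so the $\beta_i$ are the exact binary digits of the integer parts. Feeding them to the circuit above gives an end $e_j$. If both shifted coordinates are at least $1/6$ from every integer, then by induction $g_j\ge1/6$, and so $a_j=1$. Each coordinate violates this for at most one $j$, which leaves one good $j$. □

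*Proof of Theorem 3.* Every two player game yields an End-of-Line instance whose ends map, in polynomial time, to exact rational equilibria (Papadimitriou [1994]). Labeling each end with the table, or with the payoff pair, gives the reductions to Hull and to $\mathrm{Hull}_2$.[^2]

Conversely, take an instance of Hull. Let $\hat G(u)=(d_uG(u),d_u)\in\mathbb Z^{D+1}$, where $d_u>0$ is the product of the denominators of $G(u)$. In two's complement notation, $\hat G(u)$ is a fixed linear function of its bits. Extend the program of Lemma 2 by simulating $\hat G$ on each $e_j$ and storing $\min(a_j,\beta)$ for each output bit $\beta$. Then there is a fixed linear map $\Lambda$ such that every solution satisfies
$$\Lambda(z)=\sum_{j:\,a_j>0}a_j\hat G(e_j).$$
In the game of Lemma 1, every equilibrium has $\Lambda(y_1,\dots,y_{m-1})=y_0\Lambda(z)$. So applying $\Lambda$ to the column marginal of any table in $\mathrm{Convex}(NE)$ gives a nonzero nonnegative combination of the vectors $\hat G(u)$ over ends $u$. Dividing by the last coordinate gives a convex combination of their labels. □

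[^2]: The same argument reduces the problem of finding a point of $\mathrm{Convex}(NE_\epsilon)$, for any fixed number of players, to Hull. Here $NE_\epsilon$ is the set of approximate equilibria used by Kakade and Foster, and finding a member of it is in PPAD (Daskalakis et al. [2009]).

For Theorem 4 we use the entries of the table as group tests. Decoding such tests by expansion is a standard idea (see Indyk et al. [2010]). To obtain nearly $m^2$ tests from $m$ actions, we let each player announce half of the name of a test.

We need the expanders of Guruswami et al. [2009]. Fix $\alpha>0$, and let $K\le2^s$. There is a polynomial time computable map $\Gamma$ which gives each binary string $e$ of length at most $s$ neighbors $\Gamma(e,1),\dots,\Gamma(e,d)$ in a set of size at most $d^2K^{1+\alpha}$, where $d=\mathrm{poly}(s)$. Every set $Z$ of at most $K$ strings has at least $d|Z|/2$ neighbors.

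*Proof of Theorem 4.* Take an End-of-Line instance of large size $s$, and let $\alpha=\delta/2$. Regard neighbors as pairs in $[h]^2$, where $h=\lceil dK^{(1+\alpha)/2}\rceil$.

Extend the program of Lemma 2 as follows. For each $j$, each length $i\le\ell+1$ and each $f\in[d]$, simulate the computation of the $f$-th neighbor of the length $i$ prefix of $e_j$. For each of its two coordinates and each $u\in[h]$, simulate the bit $\beta$ which says that this coordinate equals $u$. Compute a bound $B\ge1$ on all the variables so far, by propagating bounds from $z_1,z_2\le N$. Then add, for each such $\beta$, a *marker* variable
$$\max\big(0,\;2B(a_j+\beta-\tfrac32)\big)\in[0,B].$$

The game of Lemma 1 has $m\le s^cK^{(1+\alpha)/2}$ actions, where $c$ depends only on $\delta$. Choose $K=\lceil(7s^{2c})^{4/\delta^2}\rceil$, which is polynomial in $s$. Then
$$k:=\lfloor m^{2-\delta}\rfloor\le s^{2c}K^{1-\delta^2/4}\le K/7 .$$

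Suppose we are given a table within $m^{-5}$ of a mixture $\mu$ of at most $k$ equilibria. Call $(u,u')$ *marked at length $i$* if, for some $j$ and $f$, the given table exceeds $m^{-5}$ at the following entry: the row is the first-coordinate marker for $(j,i,f,u)$, and the column is the second-coordinate marker for $(j,i,f,u')$. Call a string of length $i$ a *candidate* if all its neighbors are marked at length $i$.

There are few candidates. A marked entry is positive in $\mu$, and hence in one of the equilibria. In that equilibrium, Lemma 1 shows that both markers have $a_j+\beta\ge3/2$. So $a_j>0$, both bits equal $1$, and $(u,u')$ is a neighbor of the prefix of $e_j$. At most $3kd$ pairs are therefore marked at each length. Since $6k+1\le K$, expansion allows at most $6k$ candidates of each length.

On the other hand, some equilibrium has weight at least $m^{-2}$ in $\mu$, and in it some $a_j=1$. The markers describing this $e_j$ equal $B$, and $y_0\ge1/(mB)$. So each player gives each of them probability at least $1/m$. The corresponding entries of $\mu$ are at least $m^{-4}>2m^{-5}$. Hence every prefix of the end $e_j$ is a candidate.

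Now grow strings one bit at a time, keeping only candidates. This takes polynomial time, and the final list contains an end, which we recognize using $S$ and $P$. □

## 4 An Oracle That Averages

We now prove Theorems 1 and 2. Fix a finite set $C$ of *colors* and a nonempty family $\mathcal T$ of nonempty subsets of $C$. A dimension $D$ is *admissible* if every $D+1$ members of $\mathcal T$, with repetitions allowed, share a color. For Theorem 1 there is only one color, and every dimension is admissible.

A *board* of size $n$ has $n+1$ pigeons and $n$ holes. An *input* on it is a matching, together with a color for each end. A query at a vertex returns its partner, or its color if it is an end.

The oracle stores two kinds of data, at addresses computable in polynomial time.

1. For a sparse set of lengths $\ell$, it stores an input $X_\ell$ on the board of size $2^\ell-1$. These addresses are longer than $\ell$.
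2. For each Hull instance of admissible dimension, it stores a point called its *answer*. For an instance of size $s$, these addresses have length at least $s^{1000}$.

The *level* of an instance is the least $j\ge1$ with $s<2^{1000^j}$. The oracle gates of an instance have at most $s$ inputs, so it can read answers only of lower levels.

In the next two subsections we fix a large $\ell$ and put $t=2^{\lceil\sqrt\ell\rceil}$. We assume that the inputs of smaller lengths and the answers for sizes up to $\ell$ are already fixed, and that no length in $(\ell,t]$ is used. An instance is *current* if its dimension is admissible and $\ell<s\le t$. There are at most $2^{t+1}$ current instances, and their levels are at most $J=1+\lfloor\log_{1000}\log_2t\rfloor$.

Set $r=3t$ and $W_0=1$. For $1\le j\le J$ set
$$w_j=tW_{j-1},\quad b_j=t^3W_{j-1},\quad q_j=2rw_jb_j,\quad M_j=t^5q_j^2,\quad W_j=|C|M_jq_j .$$
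For large $\ell$ we have $W_j\le t^{21}W_{j-1}^6$. So all these numbers are at most $W:=t^{27^J}$.

Let $n_J=W^5$, let $n_{j-1}=n_j^6$ for $2\le j\le J$, and let $n_0=2^\ell-1$. Since
$$\log_2n_1^6=5\cdot162^J\log_2t=O(\ell^{0.9}),$$
we also have $n_0\ge n_1^6$.

Board $0$ is the full board. We will fix a matching $\rho_j$ with $n_{j-1}-n_j$ edges on board $j-1$, and the vertices it leaves uncovered form board $j$. An input on board $j$ is regarded as an input on board $j-1$ by adding $\rho_j$.

### 4.1 The Rule: Answer from the Decoys

A *block* consists of a color, an ordered list of $r$ distinct pigeons, and an ordered list of $r$ distinct holes. Level $j$ has $M_j$ *slots* of each color. Some of these slots are assigned a block of that color on board $j$, and these blocks are the *decoys*. Levels $1,\dots,j$ have at most $W_j$ slots in total.

For any choice of decoys, we define the answer to a current instance $I$ of level $j$ as a decision tree on inputs on board $j$. The definition is by induction on $j$ and has four steps.

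**Certificates.** An input on board $j-1$ determines, through the trees already defined, every oracle bit that $I$ can read. For each such input, and each resulting end $u$ of $I$, record the queries and replies used in checking that $u$ is an end and in computing $G(u)$. This record is a *certificate* with label $G(u)$. Fix an order on the certificates.

Every input satisfies some certificate, because $I$ has an end under every oracle. The list of certificates depends only on decoys of levels below $j$.

**Searching.** Let $E$ be a set of colored vertices of board $j-1$, with one more pigeon than holes. An *$E$-input* is one in which all members of $E$ are ends with the given colors. Keep those certificates which are satisfied by some $E$-input that has no other ends. On $E$-inputs, each of them says only that the input contains a certain matching disjoint from $E$. We call this matching a *term*. Every perfect matching of the vertices outside $E$ contains a term.

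The procedure $\mathrm{Search}(E)$ runs on an $E$-input containing $\rho_j$. It starts with $\sigma=\rho_j$ and repeats these steps.

1. Find the first term $\tau$ such that $\sigma\cup\tau$ is a matching. If $\tau\subseteq\sigma$, return its label.
2. Otherwise query the vertices of $\tau\setminus\sigma$ in turn. If one is an end, stop and *report* it. If none is, add the edges found to $\sigma$. This completes a *round*.

The term in step 1 exists, since $\sigma$ extends to a perfect matching outside $E$. Note that the search never queries a member of $E$.

**Probing.** Let $X$ be an input and let $U$ be a block of color $c$. Form $X^U$ by deleting the edges that meet $U$, and giving color $c$ to the vertices of $U$ and their former partners. A query to $X^U$ costs at most one query to $X$.

The procedure $\mathrm{Probe}(U)$ starts with $E$ consisting of the first pigeon of $U$, and runs $\mathrm{Search}(E)$ on $X^U$. If the search returns a label, so does the probe. If the search reports an end, the probe adds that end to $E$. It also adds the first vertex of $U$ on the opposite side that is not yet in $E$, and then it searches afresh. Members of $E$ carry their colors in $X^U$. At the $r$-th report the probe *fails* instead, so it never runs out of vertices of $U$.

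Any label returned belongs to a certificate satisfied by $X^U$.

**Answering.** Probe all the decoys of level $j$. If a probe fails, or some color has no decoy, answer $0$. Otherwise, for each color $c$, choose a *centerpoint* $p_c$ of the labels returned by the decoys of that color. This means that every closed halfspace containing $p_c$ contains at least a fraction $1/(D+1)$ of these labels, counted with multiplicity. Answer with a point of
$$\bigcap_{T\in\mathcal T}\mathrm{Convex}\{p_c:c\in T\}.$$
In each choice we take the first rational point of least encoding length.

### 4.2 The Analysis of the Rule

We first check that these choices can be made.

**Lemma 3.** *(Existence) The points $p_c$ and the answer exist, and have encoding length $O(s^9)$.*

*Proof.* Given $N$ labels, consider the convex hulls of all subcollections with more than $DN/(D+1)$ members. Any $D+1$ of these hulls share a label. By Helly's theorem all of them share a point, and any such point is a centerpoint. Helly's theorem and admissibility likewise show that the displayed intersection is nonempty.

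A polytope whose vertices have encoding length at most $\nu$ is defined by inequalities of length at most $3D^2\nu$. A polytope defined by inequalities of length at most $\varphi$ has vertices of length at most $4D^2\varphi$ (Grötschel et al. [1988], Lemma 6.2.4). So a nonempty intersection of any number of polytopes of the first kind contains a point of length at most $12D^4\nu$. Apply this twice, starting from $\nu=O(s)$. □

Next we show that the rule makes few queries. This is a switching lemma for matchings (Pitassi et al. [1993], Krajíček et al. [1995]). We prove the form we need by Razborov's encoding method (see Beame [1994]).

**Lemma 4.** *(Depth) The matchings $\rho_1,\dots,\rho_J$ can be chosen so that, for all decoys and all inputs, each probe of level $j$ makes at most $q_j$ queries and each answer of level $j$ uses at most $W_j$ queries.*

*Proof.* Suppose that $\rho_1,\dots,\rho_{j-1}$ have been chosen. A certificate involves at most $t$ oracle gates, so each term has at most $w=w_j$ edges. Write $n=n_{j-1}$, $n'=n_j$ and $b=b_j$. Choose $\rho$ uniformly among the matchings with $n-n'$ edges on board $j-1$.

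Fix $I$, the decoys of lower levels, and a colored set $E$ as above with fewer than $2r$ vertices. Call $\rho$ *bad* if it avoids $E$, and $\mathrm{Search}(E)$ completes $b$ rounds on some perfect matching $\pi\supseteq\rho$ of the vertices outside $E$. We claim that this has probability at most $2^{-b}$. We may condition on $\rho$ avoiding $E$.

For a bad $\rho$, fix such a $\pi$. Let $\tau_i$ be the term used in round $i$, and let $\sigma_i$ be the matching known after that round, with $\sigma_0=\rho$. Put $\delta_i=\tau_i\setminus\sigma_{i-1}$. The vertices of $\delta_i$ are covered by $\sigma_i$ and not by $\sigma_{i-1}$. Hence
$$\rho^*=\rho\cup\delta_1\cup\dots\cup\delta_b$$
is a matching, with some number $k\ge b$ of additional edges.

For each edge of each $\delta_i$, record its position in $\tau_i$, whether it is the last edge of $\delta_i$, and the $\pi$-partners of its two endpoints. These partners are also covered by $\sigma_i$ and not by $\sigma_{i-1}$. So each is either a vertex of $\delta_i$ or is uncovered by $\rho^*$. There are at most $n'$ such vertices outside $E$ on each side, and we record a partner by its rank among them. This gives at most $(2wn'^2)^k$ records.

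The matching $\rho^*$ and the record determine $\rho$. Indeed, suppose we know the matching $\sigma_{i-1}\cup\delta_i\cup\dots\cup\delta_b$, as we do for $i=1$. It contains $\tau_i$, and all earlier terms conflict with $\sigma_{i-1}$. So $\tau_i$ is the first term compatible with it. The record now yields $\delta_i$ and $\sigma_i\setminus\sigma_{i-1}$, and thus the corresponding matching for $i+1$. In the end we remove all the $\delta_i$ from $\rho^*$.

With $\nu$ vertices on each side, there are $\nu!^2/(f!^2(\nu-f)!)$ matchings that leave $f$ uncovered on each side. Decreasing $f$ by one multiplies this count by $f^2/(\nu-f+1)$, which in our range is at most $n'^2/(n-n')$. Since $w\le n'$ and $n\ge n'^6$, the probability that $\rho$ is bad is at most
$$\sum_{k\ge b}\Big(\frac{2wn'^4}{n-n'}\Big)^k\le\sum_{k\ge b}4^{-k}\le2^{-b}.$$

There are at most $2^{3r\ell}$ possibilities for $E$, and at most as many for each slot. So the number of choices of $I$, $E$ and the lower decoys is at most
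$$2^{\,t+1+3r\ell(W_{j-1}+1)}<2^b .$$
Let $\rho_j$ be a matching which is bad for none of them.

On any $E$-input, the edges found in completed rounds extend to a perfect matching outside $E$. So no search completes $b$ rounds, and each makes at most $2wb$ queries. A probe makes at most $r$ searches, and an answer uses at most $|C|M_j$ probes. □

Fix these matchings. We now choose the input and the decoys together, using independent random choices.

1. Number the pigeons of board $J$ by $0,\dots,n_J$, and its holes by $1,\dots,n_J$, uniformly at random. Let $Y$ match equal numbers.
2. Each slot owns a fixed set of $r$ positive numbers, disjoint from those of the other slots. The vertices with these numbers, in increasing order, form its block $U$.
3. Give each block a uniform sign $\xi_U=\pm1$, and choose $T\in\mathcal T$ uniformly.
4. The blocks with sign $+1$ are the decoys. The blocks with sign $-1$ and color in $T$ are *cut*.

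The input $X$ is obtained from $Y$ by deleting the edges of the cut blocks. Their vertices receive the color of their block, and pigeon $0$ receives the least color in $T$. Observe that $X^U$ does not depend on $\xi_U$, and that $X^U=X$ when $U$ is cut.

**Lemma 5.** *(Ends Are Rare) With probability at least $1-2^{1-t}$, no probe of a decoy fails, for any current instance. Also, a procedure which is given the decoys and makes at most $tW+1$ queries to $X$ queries an end with probability at most $2/W$.*

*Proof.* Condition on the signs and on $T$. This determines which numbers belong to ends, in $X$ and in each $X^U$. There are at most $rW+1\le W^2$ of them on each side. We expose the numbering gradually. As long as at most $W^2$ vertices on each side are exposed, a query at an unexposed vertex finds an end with conditional probability at most
$$\frac{W^2}{W^5-W^2}\le 2W^{-3}.$$

For the second claim, expose the decoys, and then each queried vertex and its partner. No exposed vertex is an end until one is found. A union bound over the queries proves the claim.

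For the first claim, consider one probe of level $j$, running on $X^U$. Expose the decoys of lower levels. Then expose each queried vertex and its partner, if it has one, and each vertex of $U$ at the moment it enters $E$. This information determines the next query. At the time of any query, all the exposed ends lie in $E$, so every report comes from a query at an unexposed vertex. The probability of $r$ reports is thus at most $(2q_jW^{-3})^r\le2^{-3t}$. There are at most $2^{t+1}W\le2^{2t+1}$ probes to consider. □

We will compare decoys with cut blocks by symmetrization, as in Vapnik and Chervonenkis [1971]. One complication is that the label returned for a block depends on the signs of other blocks. The next lemma deals with this. It is a tail bound in the spirit of Meir and Wigderson [2019] and Smal and Talebanfard [2018], proved by the random ordering method of Paturi et al. [1999].

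**Lemma 6.** *Let $\xi$ be uniform in $\{\pm1\}^M$. For each $i$, let $F_i(\xi)\in\{0,1\}$ be computed by a decision tree of depth at most $q<M$ which never reads $\xi_i$. Then for $\lambda>0$,*
$$\Pr\Big[\sum_i\xi_iF_i(\xi)\ge\lambda M\Big]\le\exp\Big(-\frac{\lambda^2M}{2(q+1)^2}\Big).$$

*Proof.* Pad the trees so that each always reads exactly $q$ distinct other signs. Let $Z$ be the sum in question. For an ordering $\pi$ of the indices, let $Z_\pi$ be the same sum restricted to those $i$ whose tree reads only indices that precede $i$.

The coefficient of $\xi_i$ in $Z_\pi$ is determined by the preceding signs. So $Z_\pi$ is a sum of martingale differences bounded by $1$, and $\mathbb E e^{\theta Z_\pi}\le e^{\theta^2M/2}$. For each fixed $\xi$, the average of $Z_\pi$ over all orderings is $Z/(q+1)$. Jensen's inequality gives $\mathbb E e^{\theta Z/(q+1)}\le e^{\theta^2M/2}$. Now apply Markov's inequality with $\theta=\lambda/(q+1)$. □

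**Lemma 7.** *(Correctness) With probability tending to $1$ as $\ell\to\infty$, the answers computed on $X$ are correct for all current instances.*

*Proof.* Fix the numbering and $T$. Take a current instance $I$ of level $j$, a color $c\in T$, and a closed halfspace $H$. Condition on all signs except those of the $M_j$ blocks of level $j$ and color $c$. This fixes the certificates of $I$.

For each of these blocks, let $F_U=1$ if $\mathrm{Probe}(U)$ returns a label in $H$, and let $F_U=0$ otherwise. Each reply from $X^U$ depends on at most one sign, and never on $\xi_U$. So Lemma 6 applies, and
$$\sum_{U\text{ decoy}}F_U-\sum_{U\text{ cut}}F_U<\frac{M_j}{4(t+1)}\tag{1}$$
except with probability at most
$$\exp\Big(-\frac{M_j}{32(t+1)^2(q_j+1)^2}\Big)\le e^{-t^3/512}.$$

The labels of $I$ lie in a fixed set of at most $2^t$ points, in dimension $D\le t$. Halfspaces have VC dimension $D+1$, so they cut out at most $2^{(t+1)^2}$ subsets of this set. By a union bound, (1) holds for all $I$, $c\in T$ and $H$ with probability $1-o(1)$. By Hoeffding's inequality and Lemma 5, we may also assume that every color has at least $M_j/4$ decoys at each level $j$, and that no probe of a decoy fails.

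Now let $c\in T$, and let $H$ contain $p_c$. By the centerpoint property, the first sum in (1) is at least $M_j/(4(t+1))$. So some cut block $U$ returns a label in $H$. Since $X^U=X$, this is the label of an actual end of $I$.

Thus no hyperplane strictly separates $p_c$ from the labels of the ends, and $p_c$ lies in their convex hull. This holds for every $c\in T$, and the answer lies in $\mathrm{Convex}\{p_c:c\in T\}$. □

### 4.3 Completing the Proofs of Theorems 1 and 2

Enumerate the randomized oracle algorithms so that each appears infinitely often, and devote one stage to each entry. At a given stage, choose $\ell$ large, and greater than the previous value of $t$. Treat the unanswered admissible instances of size at most $\ell$ in order of size, answering each with the label of one of its ends. These instances cannot read $X_\ell$. Then draw $X_\ell=X$ and the current answers as above. Let $I_\ell$ be the instance whose circuits read the matching $X_\ell$ from the oracle.

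Run the algorithm of this stage on $I_\ell$ for at most $t$ steps. It reads nothing that is set at a later stage. By Lemma 4, a procedure which knows the decoys can simulate the run with $tW$ queries to $X$.

For Theorem 1, take a single color. One more query checks whether the output is an end. By Lemma 5 the algorithm succeeds with probability at most $2/W$.

For Theorem 2, let $L=3(D+2)$ and $C=[D+2]^L$. Let $\mathcal T$ consist of the sets
$$T_v=\{c\in C: c_i\ne v_i\text{ for all }i\},\qquad v\in C .$$
Any $D+1$ of these sets exclude at most $D+1$ values in each coordinate, so $D$ is admissible. In $I_\ell$, label an end of color $c$ by the concatenation of the $L$ unit vectors of $\mathbb R^{D+2}$ indexed by $c_1,\dots,c_L$. This has dimension $3(D+2)^2$.

When $T=T_v$, a correct output consists of $L$ probability vectors, the $i$-th of which vanishes at $v_i$. An output which is independent of $v$ is therefore correct with probability at most
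$$\Big(1-\frac1{D+2}\Big)^L\le e^{-3}.$$
Now run the simulation on $Y$ in place of $X$, with the same decoys and a fixed color for pigeon $0$. Its output is independent of $v$. The two simulations agree unless an end of $X$ is queried. By Lemma 5, the algorithm succeeds with probability at most $e^{-3}+2/W$.

In both cases, condition on the event of Lemma 7. For large $\ell$ the success probability remains below $1/10$. So there is an outcome of the construction in which all current answers are correct, and the algorithm succeeds with probability at most $1/10$ over its own coins. Fix this outcome and go on to the next stage.

In the resulting oracle, every instance of admissible dimension has a correct stored answer. By Lemma 3 this answer has polynomial length, so it can be read in polynomial time. Every algorithm is defeated at infinitely many stages. This proves both theorems. □
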